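\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\vrad}{\operatorname{vrad}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sMA}{\sigma_{\mathrm{MA}}}

\title{Jointly Optimal Clipping and Noise for Differentially Private\\ Deep Learning via a Sharp Volume Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially Private Stochastic Gradient Descent (DP-SGD) clips each gradient into a region of $\R^n$ and then adds noise. The \textsf{PLRV-O} framework of Yang et al.\ compares clipping regions by their volume and noise distributions by their $\ell_1$ distortion. We ask for the best ratio of distortion to volume radius when the region and the noise are both arbitrary, and we determine its limit as $n\to\infty$ for every number of steps, every sampling rate and every $(\epsilon,\delta)$ with $0<\delta<1$. If the tight Gaussian noise multiplier $\sigma^*$ is at least $2/3$, the limit is $0.7916\ldots\times\sigma^*$. It is attained by independent Airy noise on a slightly trimmed Euclidean ball. Thus the best possible design improves on Gaussian DP-SGD by $0.79\%$. For squared error it does not improve at all. A random noise scale can help only if $\sigma^*\le0.665\ldots$, and this threshold is sharp. For ordinary $\ell_2$ clipping we also prove results in every finite dimension: Airy noise satisfies the Gaussian moments accountant, and its distortion is within an explicit factor $1+O(n^{-1/2})$ of the least that a moments accountant can certify.
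\end{abstract}

\section{Introduction}

Gradients computed on private records can reveal those records. DP-SGD~\cite{abadi} limits this leakage by mapping every per-example gradient into a fixed region and adding noise to the sum over a random batch. The usual region is a Euclidean ball and the usual noise is Gaussian. Both operations damage the gradient, so it is natural to look for better choices.

Yang et al.~\cite{plrvo} propose Laplace noise with a random scale. Two quantities guide their design. They prefer $\ell_2$ clipping to $\ell_1$ clipping because the clipped space has much larger \emph{volume}. They then tune the noise to maximize the ratio of the clipping threshold to the \emph{$\ell_1$ distortion}, which is the mean absolute noise per coordinate.

\begin{table}[t]
\centering\small
\caption{Optimality results for additive noise. $T$ is the number of steps and $\zeta$ the sampling rate.}
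\label{tab:compare}
\begin{tabular}{lllll}
\toprule
 & Region & Privacy & Error & Constant\\
\midrule
Hardt and Talwar~\cite{ht} & symmetric polytope & pure, one release & $\ell_2$ & not sharp\\
Alghamdi et al.~\cite{schrodinger} & short interval & KL divergence & scalar costs & sharp in the limit\\
Wei et al.~\cite{wei} & Euclidean ball & $(\epsilon,\delta)$, one release & squared & sharp as $n\to\infty$\\
This paper & any Borel set & $(\epsilon,\delta)$, any $T,\zeta$ & $\ell_p$, $1\le p<\infty$ & sharp as $n\to\infty$\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Motivation.}
These two quantities define an isoperimetric problem: \emph{how large a volume of gradients can noise of a given distortion hide, and which region and noise achieve it?} To our knowledge this has not been asked for DP-SGD. Existing tools do not answer it (Table~\ref{tab:compare}). Packing arguments give volume bounds, but they are suited to pure privacy and lose constants. The recent proof that Gaussian noise is asymptotically optimal~\cite{wei} averages over rotations, so it needs a round region and a rotation-invariant error. Here neither is available, and Gaussian noise turns out not to be optimal.

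\medskip\noindent\textbf{The Approach.}
We replace the worst gradient in the region by a uniformly random one. The resulting privacy profile obeys a rearrangement inequality, which lets us symmetrize the region and the noise together. A typical point of any set of large volume has many small coordinates. For such a gradient, one explicit test works against all symmetric noises, however dependent their coordinates are. The test bounds the whole privacy profile, so the bound survives subsampling and composition. The contributions are as follows.

\begin{enumerate}
\item[(1)] We determine the jointly optimal distortion for large models under exact privacy accounting, for every $\ell_p$ distortion (Theorem~\ref{thm:main}). We also find the sharp noise multiplier above which a random scale is useless (Theorem~\ref{thm:scale}).
\item[(2)] For Euclidean error we show, in every dimension, that any region can be replaced by a ball of almost the same volume radius (Theorem~\ref{thm:ball}).
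\item[(3)] We show that Airy noise has Gaussian-bounded R\'enyi moments for all shifts (Theorem~\ref{thm:moments}). It therefore beats Gaussian noise under $\ell_2$ clipping with the accountant unchanged. A nearly matching lower bound, with explicit constants, holds for all noises (Theorem~\ref{thm:ma}).
\end{enumerate}

\section{Preliminaries}

We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, $B$ for the Euclidean unit ball of $\R^n$, and $|K|$ for the volume of a set $K$.

\subsection{Differential Privacy}

For a pair $\cE=(P,Q)$ of probability measures and $s,t\in\R$, let
\[
H_\cE(s,t)=\sup_A\{sP(A)-tQ(A)\}=\int(s\,dP-t\,dQ)_+ .
\]
The pair is \emph{$(\epsilon,\delta)$-indistinguishable} if $H_\cE(1,e^\epsilon)\le\delta$ and $H_\cE(-e^\epsilon,-1)\le\delta$. A mechanism is $(\epsilon,\delta)$-DP if this holds for its output laws whenever one record is added or removed.

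\begin{definition}[Domination]
We write $\cE\preceq_\eta\cF$ if $H_\cE(s,t)\le H_\cF(s,t)+\eta(|s|+|t|)$ for all $s,t$. We omit the subscript when $\eta=0$.
\end{definition}

This is the usual notion of a dominating pair~\cite{zhu}, with an error term in the style of Le Cam's deficiency. Post-processing a pair produces a dominated pair.

For a random variable $S\ge0$ and an independent standard normal $G$, let $\cG_S$ be the pair of laws of $(S,1+SG)$ and $(S,SG)$. It describes a Gaussian mechanism whose random noise multiplier is published. For $\gamma>0$ we have $H_{\cG_S}(1,\gamma)=\E\,g_\gamma(S)$, where~\cite{bw}
\begin{equation}\label{eq:g}
g_\gamma(\sigma)=\bar\Phi\Big(\sigma\ln\gamma-\frac1{2\sigma}\Big)-\gamma\,\bar\Phi\Big(\sigma\ln\gamma+\frac1{2\sigma}\Big),\qquad g_\gamma(0)=1 .
\end{equation}
The function $g_\gamma$ is continuous and decreasing on $[0,\infty)$.

\subsection{Deep Learning with Differential Privacy}

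Fix a number of steps $T\ge1$, a Poisson sampling rate $\zeta\in(0,1]$, and a target $\epsilon\ge0$, $\delta\in(0,1)$. The subsampled version of $\cE=(P,Q)$ is $\cE^\zeta=((1-\zeta)Q+\zeta P,\,Q)$. Let $\Delta(\cE)$ be the least $\delta'$ for which the $T$-fold product of $\cE^\zeta$ is $(\epsilon,\delta')$-indistinguishable. The following standard facts are proved in Appendix~\ref{app:pairs}.

\begin{lemma}[Subsampling and Composition]\label{lem:pairs}\leavevmode
\begin{enumerate}
\item[(a)] For $0<\eta<1$, it suffices to check $\cE\preceq_\eta\cF$ at the points $(1,\gamma)$ with $\eta\le\gamma\le1/\eta$. If $\limsup_n(H_{\cE_n}-H_{\cF_n})(1,\gamma)\le0$ for each $\gamma>0$, then $\cE_n\preceq_{o(1)}\cF_n$.
\item[(b)] If $\cE\preceq_\eta\cF$, then $\cE^\zeta\preceq_\eta\cF^\zeta$.
\item[(c)] Suppose that in a $T$-step process the pair of conditional laws at step $j$ is $\preceq_\eta\cF_j$ for every history. Then the pair of transcript laws is $\preceq_{T\eta}\cF_1\otimes\dots\otimes\cF_T$.
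\end{enumerate}
In particular, $\cE\preceq_\eta\cF$ implies $\Delta(\cE)\le\Delta(\cF)+(1+e^\epsilon)T\eta$.
\end{lemma}

\subsubsection{The Moments Accountant}

For a noise vector $Z\in\R^n$, let $\cE_v(Z)=(P_v,P_0)$ be the pair of laws of $Z+v$ and $Z$. Put $M_k(v)=\int(dP_v/dP_0)^k\,dP_0$, with $M_0=M_1=1$, and with $M_k=\infty$ for $k>1$ if $P_v\not\ll P_0$. For an integer $\lambda\ge1$ and $(P,Q)=\cE_v(Z)^\zeta$,
\begin{equation}\label{eq:binom}
\E_Q\Big(\frac{dP}{dQ}\Big)^{\lambda+1}=\sum_{k=0}^{\lambda+1}\binom{\lambda+1}{k}(1-\zeta)^{\lambda+1-k}\zeta^kM_k(v).
\end{equation}
The moments accounting function $\alpha(\lambda)$ is the supremum, over clipped gradients $v$, of the logarithm of the larger of~\eqref{eq:binom} and $\E_P(dQ/dP)^{\lambda+1}$. If $Z$ has a positive, differentiable, centrally symmetric density, then~\eqref{eq:binom} is the larger one. This is~\cite[Theorem~5]{mtz}, applied to the reflection $x\mapsto v-x$ that exchanges $P_0$ and $P_v$.

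Fix a largest order $\Lambda$. Following~\cite{balle20,plrvo}, we say that the accountant \emph{certifies} the mechanism if
\[
\min_{\lambda\in\{1,\dots,\Lambda\}}\Big\{\frac{T\alpha(\lambda)}\lambda+\ln\frac\lambda{\lambda+1}-\frac{\ln\delta+\ln(\lambda+1)}\lambda\Big\}\le\epsilon .
\]

\section{Problem Statement}

A \emph{design} $(K,Z)$ consists of a Borel set $K\subset\R^n$ with $0<|K|<\infty$ and a random vector $Z\in\R^n$. At each step, DP-SGD maps the sampled gradients into $K$, leaving points of $K$ unchanged. It releases their sum plus a fresh copy of $Z$. We assume no convexity or symmetry of $K$, and no independence between the coordinates of $Z$.

\begin{definition}[Feasible Design]
Let $I_1,\dots,I_T$ be Bernoulli$(\zeta)$ variables and $Z^{(1)},\dots,Z^{(T)}$ copies of $Z$, all independent. A design is \emph{feasible} if the laws of $(I_jv_j+Z^{(j)})_{j\le T}$ and $(Z^{(j)})_{j\le T}$ are $(\epsilon,\delta)$-indistinguishable for every rule that chooses $v_j\in K$ from the earlier outputs.
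\end{definition}

This is the standard worst-case model. Adding the gradients of the other records is a post-processing of each step, so the privacy guarantees below apply to arbitrary datasets. We measure a design by its \emph{volume radius} and its \emph{distortion},
\[
\vrad(K)=\Big(\frac{|K|}{|B|}\Big)^{1/n},\qquad D_p(Z)=\Big(\frac1n\sum_{i=1}^n\E|Z_i|^p\Big)^{1/p}\quad(1\le p<\infty).
\]
The problem is to find
\begin{equation}\label{eq:opt}
\OPT_{n,p}=\inf\Big\{\frac{D_p(Z)}{\vrad(K)}:\ (K,Z)\text{ is feasible}\Big\}.
\end{equation}
For $K=CB$ and $p=1$, this ratio is the reciprocal of the signal-to-noise objective of~\cite{plrvo}. Scaling $K$ and $Z$ together changes neither the ratio nor feasibility.

\subsection{Gaussian Benchmarks}

We express the answers through three scalar quantities:
\[
\sigma^*=\min\{\sigma\ge0:\Delta(\cG_\sigma)\le\delta\},\qquad
\bar\sigma_p=\inf\{\|S\|_{L^p}:\Delta(\cG_S)\le\delta\},
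\]
and $\sMA$, the least $\sigma$ for which the accountant certifies $(B,N(0,\sigma^2I))$. Whenever $\sMA$ is used, we assume that some $\sigma$ is certified. The number $\sigma^*$ is the tight noise multiplier of Gaussian DP-SGD, whose ratio in~\eqref{eq:opt} is $\sqrt{2/\pi}\,\sigma^*$ for $p=1$ and $\sigma^*$ for $p=2$.

\section{Methodology}

\subsection{Symmetrizing the Clipped Space}

Let $V$ be uniform on $K$ and independent of $Z$. Let $\cE_K(Z)$ be the pair of laws of $(V,Z+V)$ and $(V,Z)$, so that $H_{\cE_K(Z)}$ is the average of $H_{\cE_v(Z)}$ over $v\in K$.

\subsubsection{Rearrangement Background}

The \emph{Schwarz symmetrization} of a set is the centered ball of the same volume. The \emph{Steiner symmetrization} along a coordinate axis replaces each section parallel to that axis by the centered interval of the same length. A density $f$ is symmetrized by symmetrizing its level sets $\{f>y\}$. Riesz's inequality~\cite[Chapter~3]{ll} states that, for sets $A_1,A_2,K$ of finite volume,
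\[
\int_K|(A_1+v)\cap A_2|\,dv
\]
does not decrease when the same symmetrization, of either kind, is applied to all three sets. The next two results are proved in Appendix~\ref{app:sym}.

\begin{lemma}[Rearrangement of Privacy Profiles]\label{lem:riesz}
Let $Z$ have a density. Let $(K^\#,Z^\#)$ be obtained by applying the same Schwarz or Steiner symmetrization to $K$ and to this density. Then $\cE_{K^\#}(Z^\#)\preceq\cE_K(Z)$.
\end{lemma}

\begin{theorem}[Near-Optimality of $\ell_2$ Clipping]\label{thm:ball}
Let $(K,Z)$ be feasible, let $Z$ have a density, and let $Z^*$ be its Schwarz symmetrization. Then $\|Z^*\|_2$ is stochastically no larger than $\|Z\|_2$. For every $r\in(0,1)$, the design $(r\vrad(K)B,\,Z^*)$ is feasible for the target $(\epsilon,\ \delta/(1-r^n)^T)$.
\end{theorem}

For example, $r=(100T)^{-1/n}$ increases $\delta$ by a factor of at most $100/99$ and shrinks the radius by a fraction of at most $\ln(100T)/n$. Schwarz symmetrization can increase $\ell_1$ distortion, so for general $p$ we use Steiner symmetrization.

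\subsection{Ground-State Noise}

Let $\omega>0$ be the lowest eigenvalue of the operator $-d^2/dx^2+|x|^p$ on $L^2(\R)$. Its normalized eigenfunction $u$ is even, positive and $C^2$, and has finite energy~\cite[Chapter~XIII]{rs}. Put
\[
J=\int u'^2,\qquad m^p=\int|x|^pu^2,\qquad \kappa_p=2m\sqrt J,\qquad \psi=-u'/u .
\]
Then $\omega=J+m^p$, and the eigenvalue equation becomes
\begin{equation}\label{eq:riccati}
\psi'(x)-\psi(x)^2=\omega-|x|^p .
\end{equation}
The function $\sqrt c\,u(cx)$ has energy $c^2J+c^{-p}m^p$, which is least at $c=1$. Hence $2J=pm^p$.

\begin{definition}[Ground-State Noise]
Let $X_1,\dots,X_n$ be independent with density $u^2$, and set $\Xi=2\sqrt J\,(X_1,\dots,X_n)$. Each coordinate of $\Xi$ has Fisher information $1$, and $D_p(\Xi)=\kappa_p$.
\end{definition}

For $p=2$ this is standard Gaussian noise and $\kappa_2=1$. For $p=1$ it is \emph{Airy noise}: $u(x)\propto\mathrm{Ai}(|x|-\omega)$, where $-\omega=-1.01879\ldots$ is the largest zero of $\mathrm{Ai}'$. In this case $J=\omega/3$, $m=2J$, and
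\[
\kappa_1=4(\omega/3)^{3/2}=0.79160\ldots,\qquad\text{whereas}\quad\sqrt{2/\pi}=0.79788\ldots
\]
These scalar laws are known minimizers of Fisher information, and were proposed as privacy noise for small sensitivity in~\cite{schrodinger}. Under $\ell_2$ clipping a single coordinate can carry the whole gradient, so small shifts are not enough. The following bound holds for every shift (proof in Appendix~\ref{app:moments}).

\begin{theorem}[Moments of Ground-State Noise]\label{thm:moments}
Let $1\le p\le2$ and $\sigma>0$. For every $n$, every $v\in\R^n$ and every real $k\ge1$, the noise $\sigma\Xi$ satisfies
\[
M_k(v)\le\exp\Big(\frac{k(k-1)\|v\|_2^2}{2\sigma^2}\Big).
\]
\end{theorem}

The right side is the exact moment of $N(0,\sigma^2I)$.

\subsection{The Volume Bound}

The central step shows that no noise can hide a region of large volume much better than ground-state noise with a random scale (proof in Appendix~\ref{app:volume}).

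\begin{theorem}[Volume Bound]\label{thm:volume}
For every $p\ge1$, $D>0$ and $\eta>0$ there is $n_0$ with the following property. If $n\ge n_0$, $\vrad(K)\ge1$ and $D_p(Z)\le D$, then there are a point $v\in K$ and a random variable $S\ge0$ such that
\[
\|S\|_{L^p}\le D/\kappa_p+\eta\qquad\text{and}\qquad\cG_S\preceq_\eta\cE_v(Z).
\]
\end{theorem}

One gradient $v$ works for the whole privacy profile. The lower bounds that follow from this theorem are therefore realized by a single record with a linear loss.

\section{The Optimal Design}

\subsection{Analysis under Exact Accounting}

Let $K_n=\{v\in B:\|v\|_\infty\le2\sqrt{\ln n/n}\}$. This trimmed ball keeps at least a fraction $1-2/n$ of the volume of $B$. The results of this section are proved in Appendix~\ref{app:opt}.

\begin{theorem}[Joint Optimum]\label{thm:main}
For all $T\ge1$, $\zeta\in(0,1]$, $\epsilon\ge0$, $\delta\in(0,1)$ and $1\le p<\infty$,
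\[
\lim_{n\to\infty}\OPT_{n,p}=\kappa_p\,\bar\sigma_p .
\]
The limit is approached by designs $(K_n,S\,\Xi)$, where the scalar $S$ is independent of $\Xi$.
\end{theorem}

The only freedom left is a random scale shared by all coordinates, which is the device used in~\cite{plrvo}. It helps only at low noise. Let $x_c=0.7517\ldots$ be the positive solution of $\bar\Phi(x)=x\phi(x)$, and let $\sigma_c=1/(2x_c)=0.665\ldots$.

\begin{theorem}[Threshold for a Random Scale]\label{thm:scale}
If $\sigma\ge\sigma_c$ and $\E S\le\sigma$, then $\cG_\sigma\preceq\cG_S$. Consequently, if $\sigma^*>\sigma_c$, then for every $p$
\[
\bar\sigma_p=\sigma^*\qquad\text{and}\qquad\lim_{n\to\infty}\OPT_{n,p}=\kappa_p\,\sigma^* .
\]
The threshold is sharp: if $T=\zeta=1$, $\epsilon=0$ and $0<\sigma^*<\sigma_c$, then $\bar\sigma_1<\sigma^*$.
\end{theorem}

So when $\sigma^*>\sigma_c$, Gaussian DP-SGD is asymptotically optimal for squared error among all regions and noises. For $\ell_1$ distortion the optimum is $\kappa_1\sqrt{\pi/2}=0.9921\ldots$ times the Gaussian value.

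Trimming removes a vanishing fraction of the ball, but it cannot always be omitted.

\begin{proposition}[The Untrimmed Ball]\label{prop:untrimmed}
Let $T=\zeta=1$ and $\epsilon=0$. If $(B,Z_n)$ is feasible in dimension $n$, then
\[
\liminf_{n\to\infty}D_1(Z_n)\ge\big(1-O(\delta^{2/3})\big)\sqrt{2/\pi}\,\sigma^* .
\]
For small $\delta$ the right side exceeds $\kappa_1\sigma^*$.
\end{proposition}

\subsection{Analysis under the Moments Accountant}

With the moments accountant, neither trimming nor a random scale is needed, and the lower bound can be made explicit.

\begin{theorem}[Optimum under the Accountant]\label{thm:ma}
Let $1\le p\le2$.
\begin{enumerate}
\item[(a)] In every dimension the accountant certifies $(B,\sMA\Xi)$, which has distortion $\kappa_p\sMA$.
\item[(b)] Every sequence of certified designs with $n\to\infty$ has $\liminf D_p(Z)/\vrad(K)\ge\kappa_p\sMA$.
\item[(c)] Let $p=1$ and $D_0=\kappa_1\sMA$, and suppose that
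\[
\rho:=\frac1{D_0\sqrt n}+\frac{5(\Lambda+1)^2}{D_0^2\,n}\le\frac15 .
\]
Then every certified design $(B,Z)$ has $D_1(Z)>(1-\rho)D_0$.
\end{enumerate}
\end{theorem}

\section{Evaluation}

We evaluate the bounds numerically and report no training experiments. Table~\ref{tab:eval} applies Theorem~\ref{thm:ma}(a,c) to two model sizes from~\cite{plrvo}. At the size of their Vision Transformer, no certified noise lowers the Gaussian distortion by as much as $0.9\%$.

\begin{table}[h]
\centering\small
\caption{Least certified $\ell_1$ distortion under $\ell_2$ clipping, as a fraction of the Gaussian distortion. The bounds hold whenever $\sMA\ge0.9$ and $\Lambda\le63$.}
\label{tab:eval}
\begin{tabular}{lccc}
\toprule
Model size $n$ & $\rho$ at most & Lower bound, any noise & Airy noise\\
\midrule
$1.1\times10^7$ (ResNet18) & $0.0041$ & $0.988$ & $0.9921\ldots$\\
$8.5\times10^7$ (ViT) & $0.0007$ & $0.991$ & $0.9921\ldots$\\
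\bottomrule
\end{tabular}
\end{table}

For comparison, the two \textsf{PLRV-O} configurations in~\cite[Table~2]{plrvo} have distortion-to-threshold ratios $0.858$ and $1.834$. The Gaussian baselines at the same reported budgets have the smaller ratios $0.754$ and $1.501$. The accuracy gains reported there thus do not come from a better value of this ratio. Our theorems concern distortion and make no claim about test accuracy.

\section{Related Work}

\noindent\textbf{DP-SGD with Non-Gaussian Noise.}
The volume and distortion criteria come from \textsf{PLRV-O}~\cite{plrvo}, and the volume criterion reappears in \textsc{Lap2}~\cite{lap2}. Both papers search within Laplace-type families. We do not use their multivariate accountant. It sums over coordinates moments that were each amplified by sampling, whereas DP-SGD samples a record for all coordinates at once. Equation~\eqref{eq:binom} is the moment of the joint law.

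\medskip\noindent\textbf{Optimal Noise.}
The closest result is that of Wei, Bienstock and Polychroniadou~\cite{wei}. They prove that Gaussian noise asymptotically minimizes squared error for one release with Euclidean sensitivity and $\delta\le\delta_\star(\epsilon)$, without a rate. The reduction to a Gaussian of random variance, followed by a tangent-line argument, appears in their work. Theorem~\ref{thm:volume} obtains such a reduction without rotational symmetry. Theorem~\ref{thm:scale} gives a tangent condition valid for all $\epsilon$ at once, as composition requires. Earlier, Dong, Su and Zhang~\cite{dsz} linked high-dimensional privacy to Fisher information for a restricted class of noises.

The Schr\"odinger equation for noise of least Fisher information was used for privacy by Farokhi~\cite{farokhi}. Alghamdi et al.~\cite{schrodinger} derived the Airy mechanism for scalar queries in the limit of many compositions and small sensitivity. Neither that distribution nor its variational characterization is new here. What we add is its optimality among all dependent vector noises and all regions, and its moment bound for large shifts. Gilani et al.~\cite{gilani} optimize scalar noise numerically for R\'enyi privacy.

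\medskip\noindent\textbf{Geometry of the Clipped Space.}
Volume lower bounds for pure DP are due to Hardt and Talwar~\cite{ht}. Nikolov, Talwar and Zhang~\cite{ntz} characterize the error of linear queries under approximate DP up to polylogarithmic factors. Rearrangement of the noise, with the sensitivity norm held fixed, has been used for pure DP~\cite{mda}. AdaCliP~\cite{adaclip} fits an ellipsoidal region to the gradient distribution, which is a different objective from volume. The proof of Proposition~\ref{prop:untrimmed} uses the Cauchy representation of $1/\|z\|_1$ that is familiar from the theory of intersection bodies~\cite{koldobsky}.

\section{Conclusion}

For large models, the best trade-off between clipped volume and $\ell_p$ distortion is attained by an almost Euclidean region with ground-state noise. When the noise multiplier is at least $2/3$, this improves on Gaussian DP-SGD by $0.79\%$ for $\ell_1$ distortion and not at all for squared error. Our model uses data-independent noise that is i.i.d.\ across steps. Theorem~\ref{thm:main} holds with $T,\zeta,\epsilon,\delta$ fixed, and we have not proved a rate for it. The $\ell_1$ optimum for the untrimmed ball under exact accounting also remains open in general.

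\appendix

\section{Domination and Rearrangement Proofs}

\subsection{Proof of Lemma~\ref{lem:pairs}}\label{app:pairs}

(a) If $st\le0$, then $H(s,t)$ does not depend on the pair. Also $H(s,t)=s-t+H(-s,-t)$. So only $s,t>0$ matter, and by homogeneity we may take $(s,t)=(1,\gamma)$. Since $(1-\gamma)_+\le H(1,\gamma)\le1$, two such functions differ by at most $\min(1,\gamma)$. This is at most $\eta(1+\gamma)$ outside $[\eta,1/\eta]$. The second claim follows because every $H$ is $1$-Lipschitz in each argument.

(b) We have $H_{\cE^\zeta}(s,t)=H_\cE(\zeta s,\,t-(1-\zeta)s)$, and $|\zeta s|+|t-(1-\zeta)s|\le|s|+|t|$.

(c) Let the first output have pair $\cE$, with densities $f_1,f_0$ relative to a measure $\mu$. Let $\cE(x)$ be the pair of the remaining outputs given first output $x$, and put $\cF'=\cF_2\otimes\dots\otimes\cF_T$. By induction on $T$, the function $H$ of the transcript is
\[
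\int H_{\cE(x)}\big(sf_1(x),tf_0(x)\big)\,d\mu(x)\le H_{\cE\otimes\cF'}(s,t)+(T-1)\eta(|s|+|t|).
\]
The same integration, conditioning instead on the second factor, gives $\cE\otimes\cF'\preceq_\eta\cF_1\otimes\cF'$. \qed

\subsection{Proofs of Lemma~\ref{lem:riesz} and Theorem~\ref{thm:ball}}\label{app:sym}

Let $f$ be the density of $Z$. For $s,t>0$,
\begin{equation}\label{eq:layers}
\begin{aligned}
H_{\cE_v(Z)}(s,t)&=s-\int\min\{sf(x-v),\,tf(x)\}\,dx\\
&=s-\int_0^\infty\big|(\{f>y/s\}+v)\cap\{f>y/t\}\big|\,dy .
\end{aligned}
\end{equation}
Average over $v\in K$ and apply Riesz's inequality for each $y$. This proves Lemma~\ref{lem:riesz}.

For Theorem~\ref{thm:ball}, assume $\vrad(K)=1$. Replacing a level set by the centered ball of equal volume can only increase its intersection with a centered ball. This gives the stochastic comparison.

Averaging feasibility over independent uniform $v_1,\dots,v_T\in K$ gives $\Delta(\cE_K(Z))\le\delta$. Hence $\Delta(\cE_B(Z^*))\le\delta$ by Lemma~\ref{lem:riesz}. By~\eqref{eq:layers}, $H_{\cE_v(Z^*)}$ is a nondecreasing function of $\|v\|_2$. Let $\cF=\cE_v(Z^*)$ with $\|v\|_2=r$. With probability $(1-r^n)^T$, all of $T$ independent uniform points of $B$ have norm at least $r$. Keeping only this event and using Lemma~\ref{lem:pairs}(b,c), we get
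\[
(1-r^n)^T\Delta(\cF)\le\Delta(\cE_B(Z^*))\le\delta .
\]
Finally, $\cF$ dominates $\cE_v(Z^*)$ for every $v\in rB$, so Lemma~\ref{lem:pairs}(b,c) gives the claimed feasibility. \qed

\section{Ground-State Noise Proofs}

\subsection{Properties of $\psi$}

\begin{lemma}\label{lem:psi}\leavevmode
\begin{enumerate}
\item[(a)] If $1\le p\le2$, then $\psi'$ is even, positive and nonincreasing in $|x|$.
\item[(b)] If $p=1$, then $\psi'\le\omega$, $\psi^2\le|x|$ and $2|\psi|\psi'\le1$, and $\psi'$ is $1$-Lipschitz.
\item[(c)] For $p\ge1$ and $0<\eta<\omega$, there is a bounded odd $C^1$ function $\chi$ such that $\chi'$ is Lipschitz with compact support and $\chi'-\chi^2\ge\omega-\eta-|x|^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $u$ is bounded because $u,u'\in L^2$. On $x>0$, differentiating~\eqref{eq:riccati} gives $\psi''=2\psi\psi'-px^{p-1}$. Hence
\[
(u^2\psi')'=-px^{p-1}u^2,\qquad(u^2\psi'')'=u^2q,\quad\text{where } q=2\psi'^2-p(p-1)x^{p-2}.
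\]
If $\psi'\le0$ somewhere, the first identity shows that $\psi'$ is eventually below a negative constant. Then $u$ is eventually increasing, which is impossible. So $\psi'>0$.

Suppose that $\psi''>0$ somewhere. Since $\psi''(0+)\le0$, the mean value theorem gives a point $x_1$ at which both $\psi''$ and $q$ are positive. While $\psi''>0$, the function $q$ increases, because $p\le2$. While $q>0$, the function $u^2\psi''$ increases. So both stay positive on $[x_1,\infty)$, and $\psi''$ is bounded below there by a positive constant. Then $\psi$ grows at least quadratically, and~\eqref{eq:riccati} gives $\psi'\ge\psi^2/2$ for large $x$. This forces blow-up at a finite point, a contradiction.

(b) By (a), $\psi'\le\psi'(0)=\omega$, so $\psi^2=|x|+\psi'-\omega\le|x|$. On $x>0$ we have $\psi''=2\psi\psi'-1\in[-1,0]$, which gives the other two claims.

(c) Solve $\chi'=\omega-\eta-x^p+\chi^2$ on $x\ge0$ with $\chi(0)=0$. Suppose that $\chi'$ never vanishes, so that $\chi\ge0$. The difference $d=\psi-\chi$ satisfies $d'=\eta+(d+2\chi)d$ and $d(0)=0$, so $d\ge0$. Thus $0\le\chi\le\psi$ and the solution is global. But $d'\ge\eta+d^2$ forces blow-up. Therefore $\chi'$ has a first zero $x_0$. Set $\chi(x)=\chi(x_0)$ for $x>x_0$ and extend $\chi$ to an odd function. For $|x|>x_0$ we have $\chi'-\chi^2=\omega-\eta-x_0^p\ge\omega-\eta-|x|^p$.
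\end{proof}

\subsection{Proof of Theorem~\ref{thm:moments}}\label{app:moments}

Let $X$ have density $u^2=e^{-W}$. By Lemma~\ref{lem:psi}(a), $W''=2\psi'$ is even, positive and nonincreasing in $|x|$. In particular $W'$ is Lipschitz. By~\eqref{eq:riccati}, $W$ grows faster than linearly. These two facts justify the differentiations and integrations by parts below. One such integration gives $\E W''(X)=\E W'(X)^2=4J$.

For $t\ge0$, the $k$-th moment of the pair $(X+t,X)$ is
\[
M(t)=\int e^{-kW(x)+(k-1)W(x+t)}\,dx .
\]
Let $\nu_k$ be the probability measure proportional to the integrand. Integration by parts gives $k\,\E_{\nu_k}W'(x)=(k-1)\,\E_{\nu_k}W'(x+t)$. Therefore
\begin{equation}\label{eq:dlogM}
(\ln M)'(t)=(k-1)\,\E_{\nu_k}W'(x+t)=k(k-1)\,\E_{\nu_k}\big[W'(x+t)-W'(x)\big].
\end{equation}
Put $y=x+t/2$ and $\ell(y)=W(y+t/2)-W(y-t/2)$. The function $\ell$ is odd and nondecreasing. Its derivative $\ell'(y)=\int_{y-t/2}^{y+t/2}W''$ is even and nonincreasing in $|y|$. Under $\nu_k$, the density of $|y|$ is proportional to
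\[
e^{-[W(y+t/2)+W(y-t/2)]/2}\cosh\big((k-\tfrac12)\ell(y)\big).
\]
The ratio of this density to the one for $k=1$ is nondecreasing in $|y|$. So $|y|$ is stochastically larger under $\nu_k$ than under $\nu_1$, and
\[
\E_{\nu_k}\ell'\le\E_{\nu_1}\ell'=\int_0^t\E W''(X+s)\,ds\le t\,\E W''(X)=4Jt .
\]
The last inequality holds because $X$ is symmetric and unimodal, so that $|X+s|$ is stochastically larger than $|X|$. Integrating~\eqref{eq:dlogM} gives $\ln M(t)\le2Jk(k-1)t^2$. Negative shifts have the same moments by symmetry. Take $t=|v_i|/(2\sqrt J\sigma)$ and multiply over the coordinates. \qed

\section{Volume Bound Proofs}\label{app:volume}

\subsection{A Test for Gradients with Small Coordinates}

\begin{lemma}\label{lem:flat}
Let $0<\eta<\min(1,J/2)$ and $\kappa'=2m\sqrt{J-2\eta}$. There is $\beta>0$, depending only on $p$ and $\eta$, with the following property. Let the law of $Z\in\R^n$ be invariant under changing the sign of any coordinate, and let $\|v\|_2=1$ and $\|v\|_\infty\le\beta$. Then $\cG_{S(Z)}\preceq_\eta\cE_v(Z)$, where
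\[
S(x)=\frac{\eta+Y(x)}{\kappa'},\qquad Y(x)=\Big(\sum_iv_i^2|x_i|^p\Big)^{1/p}.
\]
\end{lemma}

\begin{proof}
All implied constants depend only on $p$ and $\eta$. Take $\chi$ from Lemma~\ref{lem:psi}(c) and an independent standard normal $G$. Define
\begin{gather*}
b(x)=\frac{\eta+Y(x)}m,\qquad L(x,c)=\sum_iv_i\,\chi(x_i/c),\\
\tau(x)^2=\eta+\sum_iv_i^2\,\chi\big(x_i/b(x)\big)^2,\qquad R(x)=\frac{L(x,b(x))+\sqrt\eta\,G}{\tau(x)} .
\end{gather*}
Condition on $|Z_1|,\dots,|Z_n|$. The signs are then independent and uniform. The quantities $b=b(Z)$, $\tau=\tau(Z)$, $S=S(Z)$ and $A=\sum_iv_i^2\chi'(Z_i/b)$ are constants.

\emph{Without the gradient.} The statistic $R(Z)$ is a sum of independent centered terms of total variance one. Apply the Berry--Esseen theorem, after splitting $G$ into many small independent pieces. It shows that the distribution function of $R(Z)$ is within $O(\sum_i|v_i|^3)=O(\beta)$ of the standard normal one.

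\emph{With the gradient.} Let $b'=b(Z+v)$. Minkowski's inequality gives $|b'-b|\le\beta/m$. Since $\chi'$ is Lipschitz with compact support, the functions $\chi(x/c)$ and $\chi'(x/c)/c$ are bounded and Lipschitz in $(x,c)$ on $\R\times[\eta/m,\infty)$. Hence
\[
\tau(Z+v)=\tau+O(\beta),\qquad L(Z+v,b')=L(Z,b')+A/b+O(\beta).
\]
For each fixed $c\ge\eta/m$, the derivative $\partial_cL(Z,c)=-\sum_iv_iZ_i\chi'(Z_i/c)/c^2$ is a sum of independent centered terms with total variance $O(1)$. So, although $b'$ depends on the signs,
\[
\E|L(Z,b')-L(Z,b)|\le\int_{c\ge\eta/m,\ |c-b|\le\beta/m}\E|\partial_cL(Z,c)|\,dc=O(\beta).
\]
We also have $\tau(\cdot)\ge\sqrt\eta$ and $\E|L(Z,b)|=O(1)$. Together these estimates give
\begin{equation}\label{eq:shift}
\E\Big|R(Z+v)-R(Z)-\frac A{b\tau}\Big|=O(\beta).
\end{equation}

\emph{The size of the shift.} By the choice of $b$, we have $\sum_iv_i^2|Z_i/b|^p\le m^p=\omega-J$. Lemma~\ref{lem:psi}(c) therefore gives
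\[
A\ge\tau^2+J-2\eta\ge2\tau\sqrt{J-2\eta},\qquad\text{that is,}\quad\frac A{b\tau}\ge\frac1S .
\]
By~\eqref{eq:shift} and Markov's inequality, $R(Z+v)\ge R(Z)+1/S-\sqrt\beta$ except with probability $O(\sqrt\beta)$.

\emph{The test.} Let $\eta\le\gamma\le1/\eta$ and $\vartheta(\sigma)=\sigma\ln\gamma+1/(2\sigma)$. The function $\vartheta$ is Lipschitz on $[\eta/\kappa',\infty)$, so $\vartheta(S(Z+v))=\vartheta(S)+O(\beta)$. Consider the event $R(x)>\vartheta(S(x))$. For $x=Z+v$ its conditional probability is at least $\bar\Phi(\vartheta(S)-1/S)-O(\sqrt\beta)$. For $x=Z$ it is at most $\bar\Phi(\vartheta(S))+O(\beta)$. Randomized tests do not exceed $H$, so removing the conditioning and using~\eqref{eq:g} gives
\[
H_{\cE_v(Z)}(1,\gamma)\ge\E\,g_\gamma(S(Z))-O(\sqrt\beta).
\]
Choose $\beta$ small and apply Lemma~\ref{lem:pairs}(a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:volume}}

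Take $\eta$, $\kappa'$ and $\beta$ as in Lemma~\ref{lem:flat}, and put $r=1-\eta$ and $D'=D+\eta$. We find $v\in K$ and $S$ with
\begin{equation}\label{eq:goal}
\|S\|_{L^p}\le(D'/r+\eta)/\kappa'\qquad\text{and}\qquad\cG_S\preceq_{3\eta}\cE_v(Z).
\end{equation}
This suffices, because $\eta$ can be taken arbitrarily small. Adding a little independent Gaussian noise is a post-processing. So we may assume that $Z$ has a density and that $D_p(Z)\le D'$.

\medskip\noindent\textbf{Step 1: from one gradient to an average.}
On $\{|s|+|t|=1\}$, the functions $H_\cE$ are uniformly bounded and uniformly Lipschitz. They are therefore covered by $N=N(\eta)$ closed sets of diameter at most $\eta$ in the supremum norm. The map $v\mapsto H_{\cE_v(Z)}$ is continuous. Hence there is a Borel set $K'\subset K$ with $|K'|\ge|B|/N$ whose image lies in one of these sets. For any $v\in K'$ we then have $\cE_{K'}(Z)\preceq_\eta\cE_v(Z)$.

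\medskip\noindent\textbf{Step 2: equalizing the coordinates.}
Apply the diagonal matrix with entries $D_p(Z)/\|Z_i\|_{L^p}$ to both $K'$ and $Z$. This does not change $H_{\cE_{K'}(Z)}$. The determinant is at least $1$ by the AM--GM inequality, so the volume does not decrease. Every coordinate of the noise now has $L^p$ norm at most $D'$.

\medskip\noindent\textbf{Step 3: symmetrizing.}
Apply Steiner symmetrization along each coordinate axis in turn. Symmetrizing along axis $i$ does not increase $\E|Z_i|^p$ and leaves the other marginals unchanged. It preserves evenness and monotonicity in the other variables, since rearrangement preserves order. We obtain a design $(K^\#,Z^\#)$ with $|K^\#|\ge|B|/N$ and $\|Z_i^\#\|_{L^p}\le D'$ for all $i$. Its noise density is even and nonincreasing in each $|x_i|$. By Lemma~\ref{lem:riesz}, with $v$ and $Z$ as in Step~1,
\begin{equation}\label{eq:chain}
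\cE_{K^\#}(Z^\#)\preceq_\eta\cE_v(Z).
\end{equation}
The axis-parallel sections of the level sets are now centered intervals. So by~\eqref{eq:layers}, $H_{\cE_w(Z^\#)}$ is nondecreasing in each $|w_i|$.

\medskip\noindent\textbf{Step 4: most points are detectable.}
Divide the points $w\in K^\#$ into three classes.

(i) Suppose that $|w_i|>n$ for some $i$. Thresholding coordinate $i$ at $w_i/2$ has both error probabilities at most $2D'/n$. For large $n$ this gives $\cG_{S_w}\preceq_\eta\cE_w(Z^\#)$ with $S_w=0$.

(ii) Otherwise, suppose that $\sum_i\min(w_i^2,r^2\beta^2)\ge r^2$. Clamp each coordinate of $w$ to $[-r\beta,r\beta]$ and scale the result down to a vector $w'$ of norm $r$. By Step~3, $\cE_{w'}(Z^\#)\preceq\cE_w(Z^\#)$. Apply Lemma~\ref{lem:flat} to $w'/r$ and $Z^\#/r$. It gives $\cG_{S_w}\preceq_\eta\cE_w(Z^\#)$ for a variable $S_w$ that is a measurable function of $(w,Z^\#)$. Since $\|Y(Z^\#/r)\|_{L^p}\le D'/r$, the variable $S_w$ satisfies the norm bound in~\eqref{eq:goal}.

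(iii) For the remaining points put $S_w=0$. Their volume is at most
\[
e^{n/2}\int_{[-n,n]^n}\exp\Big(-\frac n{2r^2}\sum_i\min(w_i^2,r^2\beta^2)\Big)dw
\le e^{n/2}\Big(r\sqrt{2\pi/n}+2ne^{-n\beta^2/2}\Big)^n .
\]
Since $|B|^{1/n}\sim\sqrt{2\pi e/n}$, this is $(r+o(1))^n|B|$. For large $n$, class (iii) therefore occupies a fraction at most $\eta$ of $K^\#$.

Let $V$ be uniform on $K^\#$ and independent of $Z^\#$, and put $S=S_V$. This variable satisfies the norm bound in~\eqref{eq:goal}. Averaging over the three classes gives $\cG_S\preceq_{2\eta}\cE_{K^\#}(Z^\#)$. With~\eqref{eq:chain} this proves~\eqref{eq:goal}. All conditions on $n$ depended only on $p$, $D$ and $\eta$. \qed

\section{Optimal Design Proofs}\label{app:opt}

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Lower bound.}
Consider any sequence of designs with $n\to\infty$, volume radius $1$, and noises $Z_n$ of distortion at most $D$. Apply Theorem~\ref{thm:volume} with $\eta$ tending to zero slowly, to obtain points $v_n$ and variables $S_n$. The $S_n$ are bounded in $L^p$, so a subsequence converges in law to some $S$. Each $g_\gamma$ is bounded and continuous. By Fatou's lemma and Lemma~\ref{lem:pairs}(a), along this subsequence
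\begin{equation}\label{eq:limit}
\|S\|_{L^p}\le D/\kappa_p\qquad\text{and}\qquad\cG_S\preceq_{o(1)}\cE_{v_n}(Z_n).
\end{equation}
If the designs are feasible, then $\Delta(\cE_{v_n}(Z_n))\le\delta$, and so $\Delta(\cG_S)\le\delta$. Thus $D\ge\kappa_p\bar\sigma_p$.

\medskip\noindent\textbf{Upper bound.}
Let $\Delta(\cG_S)\le\delta$. We first make this inequality strict. Choose a constant $\sigma_1$ with $\Delta(\cG_{\sigma_1})<\delta$, and let $0<\eta<\min(1,\sigma_1)$. Using an independent coin, put $S'=\max(S,\sigma_1)$ with probability $\eta$ and $S'=\max(S,\eta)$ otherwise. Then $S'\ge\eta$ and $\E S'^p\le\E S^p+\eta\sigma_1^p+\eta^p$. Conditioning on the $T$ coins and using Lemma~\ref{lem:pairs}(b,c),
\[
\Delta(\cG_{S'})\le\eta^T\Delta(\cG_{\sigma_1})+(1-\eta^T)\delta<\delta .
\]

Next take any sequences $v\in K_n$ and $\sigma\ge\eta$, and put $w=v/(2\sqrt J\sigma)$. Then $\|w\|_2$ is bounded and $\|w\|_\infty\to0$. We use Le Cam's expansion of the likelihood ratio. Let $r_i=u(X_i-w_i)/u(X_i)-1$. Because $u'\in L^2$, we have $\E(r_i-w_i\psi(X_i))^2=o(w_i^2)$ uniformly in $i$. Because $\E(1+r_i)^2=1$, we have $2\E r_i=-\E r_i^2$. Since $\E\psi(X_i)=0$ and $\E\psi(X_i)^2=J$, it follows that $\max_i|r_i|=o_P(1)$ and
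\[
\sum_ir_i=\sum_iw_i\psi(X_i)-\frac J2\|w\|_2^2+o_P(1),\qquad\sum_ir_i^2=J\|w\|_2^2+o_P(1).
\]
So the log-likelihood ratio of $\cE_v(\sigma\Xi)$, under its second law, is
\[
L=2\sum_i\ln(1+r_i)=2\sum_iw_i\psi(X_i)-2J\|w\|_2^2+o_P(1).
\]
Along any subsequence on which $\|v\|_2/\sigma\to\mu$, Lindeberg's theorem shows that $L$ converges in law to $N(-\mu^2/2,\mu^2)$. This is the law of the Gaussian log-likelihood ratio. Since $H(1,\gamma)=1-\E\min(e^L,\gamma)$ and $\|v\|_2\le1$, Lemma~\ref{lem:pairs}(a) gives $\cE_v(\sigma\Xi)\preceq_{o(1)}\cG_\sigma$. The sequences were arbitrary, so this holds uniformly over $v\in K_n$ and $\sigma\ge\eta$.

Hiding the scale is a post-processing, so $\cE_v(S'\Xi)\preceq_{o(1)}\cG_{S'}$ uniformly over $v\in K_n$. By Lemma~\ref{lem:pairs}(b,c), the design $(K_n,S'\Xi)$ is feasible for large $n$. Its distortion is $\kappa_p\|S'\|_{L^p}$. A uniform point $V$ of $B$ satisfies $\Pr(|V_1|>t)\le2e^{-nt^2/2}$, by the same bound for the sphere~\cite[Lemma~2.2]{ball}. Hence $|K_n|\ge(1-2/n)|B|$ and $\vrad(K_n)\to1$. Let $\eta\to0$ and take the infimum over $S$. \qed

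\subsection{Proof of Theorem~\ref{thm:scale}}

The Mills ratio $\bar\Phi/\phi$ is decreasing. So $\bar\Phi(x)\ge x\phi(x)$ exactly when $x\le x_c$, and $x_c$ is the unique maximizer of $x\bar\Phi(x)$. Differentiating~\eqref{eq:g} gives
\begin{equation}\label{eq:q}
q_\gamma(y):=-g_\gamma'(y)=\sqrt\gamma\,e^{-(y\ln\gamma)^2/2}\,q_1(y),\qquad q_1(y)=y^{-2}\phi\Big(\frac1{2y}\Big).
\end{equation}
The function $q_1$ increases up to $y=1/\sqrt8<\sigma_c$ and then decreases. Fix $\sigma\ge\sigma_c$. We claim that
\begin{equation}\label{eq:tangent}
g_\gamma(y)\ge g_\gamma(\sigma)-q_\gamma(\sigma)(y-\sigma)\qquad\text{for all }y\ge0,\ \gamma>0 .
\end{equation}
For $y\ge\sigma$ this holds because $q_\gamma$ decreases on $[\sigma,\infty)$. For $y\le\sigma$, consider $F(y)=\int_y^\sigma(q_1(z)-q_1(\sigma))\,dz$. This function first increases and then decreases. Its endpoint values are $F(\sigma)=0$ and $F(0)=2\bar\Phi(x)-2x\phi(x)\ge0$, where $x=1/(2\sigma)\le x_c$. So $F\ge0$. The factor multiplying $q_1$ in~\eqref{eq:q} is nonincreasing in $y$. Hence $\int_y^\sigma q_\gamma\ge q_\gamma(\sigma)(\sigma-y)$ for every $\gamma$, which proves~\eqref{eq:tangent}.

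Taking expectations at $y=S$ gives $\cG_\sigma\preceq\cG_S$ whenever $\E S\le\sigma$. Now suppose that $\sigma^*>\sigma_c$, $\Delta(\cG_S)\le\delta$ and $\|S\|_{L^p}<\sigma^*$. Then $\sigma=\max(\E S,\sigma_c)$ is smaller than $\sigma^*$ and has $\Delta(\cG_\sigma)\le\delta$, a contradiction. So $\bar\sigma_p=\sigma^*$.

For sharpness, let $T=\zeta=1$ and $\epsilon=0$. Then $\Delta(\cG_S)=1-2\,\E\,\bar\Phi(1/(2S))$. Put $x=1/(2\sigma^*)>x_c$. Let $S=\sigma_c$ with probability $\bar\Phi(x)/\bar\Phi(x_c)$, and $S=0$ otherwise. Then $\Delta(\cG_S)=\delta$ and
\[
\E S=\sigma^*\,\frac{x\bar\Phi(x)}{x_c\bar\Phi(x_c)}<\sigma^* .
\]
\qed

\subsection{Proof of Proposition~\ref{prop:untrimmed}}

Write $Z=Z_n$. For each unit vector $\theta$, the laws of $Z+\theta$ and $Z$ are within total variation $\delta$. Testing on half-spaces shows that $\langle Z,\theta\rangle$ lies in any interval $(a-1,a]$ with probability at most $\delta$.

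Let $c$ be a vector of independent standard Cauchy variables, independent of $Z$. For fixed $z$, the variable $\langle z,c\rangle$ is Cauchy with scale $\|z\|_1$. For $y>0$, Jensen's inequality on the left and a covering by unit intervals on the right give
\begin{equation}\label{eq:cauchy}
\frac2\pi\arctan\frac y{D_1(Z)}\le\Pr\big(|\langle Z,c\rangle|<ny\big)\le\delta\big(1+2ny\,\E\|c\|_2^{-1}\big).
\end{equation}
Let $G\sim N(0,I_n)$ be independent of $c$. Computing the density of $\langle G,c\rangle$ at zero in two ways gives $\E\|c\|_2^{-1}=\sqrt{2/\pi}\;\E\|G\|_1^{-1}$. Now $n/\|G\|_1\to\sqrt{\pi/2}$ in probability. Its second moment is finite for $n=3$, and is nonincreasing in $n$ by Jensen's inequality. Hence $n\,\E\|c\|_2^{-1}\to1$.

Take $y=\delta^{-2/3}$ with $\delta$ small. Then~\eqref{eq:cauchy} yields
\[
\liminf_{n\to\infty}D_1(Z_n)\ge\frac y{\tan(\pi\delta(y+1/2))}=\frac{1-O(\delta^{2/3})}{\pi\delta}.
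\]
Finally, $\delta=1-2\bar\Phi(1/(2\sigma^*))$ gives $\sqrt{2/\pi}\,\sigma^*=(1+O(\delta^2))/(\pi\delta)$. \qed

\subsection{Proof of Theorem~\ref{thm:ma}}

(a) The noise $\sMA\Xi$ has a positive, differentiable, symmetric density, so $\alpha(\lambda)$ is determined by~\eqref{eq:binom}. By Theorem~\ref{thm:moments}, each term is at most the corresponding Gaussian term.

(b) Take a sequence of certified designs with volume radius $1$ and distortion at most $D$, and pass to the subsequence in~\eqref{eq:limit}. For integers $k\ge2$,
\[
M_k(v)=k(k-1)\int_0^\infty\gamma^{k-2}H_{\cE_v(Z)}(1,\gamma)\,d\gamma .
\]
Fatou's lemma and then Jensen's inequality give
\[
\liminf_nM_k(v_n)\ge\E\exp\Big(\frac{k(k-1)}{2S^2}\Big)\ge\exp\Big(\frac{k(k-1)\kappa_p^2}{2D^2}\Big).
\]
Only finitely many orders are used. So by~\eqref{eq:binom} the Gaussian multiplier $D/\kappa_p$ is certified, and $D\ge\kappa_p\sMA$.

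(c) We show that if $D_1(Z)\le D$, $k\ge2$, and $\xi$ is uniform on $\{-1,1\}^n$, then
\begin{equation}\label{eq:finite}
\ln\E_\xi M_k(\xi/\sqrt n)\ge\frac{k(k-1)\kappa_1^2}{2D^2}\Big(1-\frac1{D\sqrt n}-\frac{5k^2}{D^2n}\Big).
\end{equation}
Recall that $m=2J$ and $\omega=3J$, with $J<0.34$. Multiply the noise and the gradient by $m/D$. Then $D_1(Z)\le m$, and the gradient is $h\xi$ with $h=m/(D\sqrt n)$. We may assume $h\le1$, since otherwise the right side of~\eqref{eq:finite} is negative while $M_k\ge1$. Put
\[
c=2kh,\qquad\theta=1-\frac1k,\qquad\varphi=\tanh(c\psi),\qquad F_\xi(x)=\prod_i\big(1+\xi_i\varphi(x_i)\big).
\]
For every $x$ we have $\E_\xi F_\xi(x)=1$. H\"older's inequality, applied jointly in $\xi$ and $Z$, followed by Jensen's inequality, gives
\begin{equation}\label{eq:holder}
\big(\E_\xi M_k(h\xi)\big)^{1/k}\ge\E\,F_\xi(Z+h\xi)^\theta=\E\prod_iA(Z_i)\ge\exp\sum_i\E\ln A(Z_i).
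\end{equation}
Here $A$ is the even function
\[
A(z)=\tfrac12\big[(1+\varphi(z+h))^\theta+(1-\varphi(z-h))^\theta\big].
\]

Fix $z\ge0$, and let $a=\frac12[\varphi(z+h)-\varphi(z-h)]$ and $d=\frac12[\varphi(z+h)+\varphi(z-h)]$. The derivative $\varphi'=c\psi'(1-\varphi^2)$ is even, positive and nonincreasing in $|x|$. Hence $0\le a\le ch\omega$ and $0\le d\le\varphi(z)$. The function $(1+t)^\theta+(1-t)^\theta$ decreases on $[0,1]$. So with $y=c\psi(z)$,
\[
A(z)=\tfrac12\big[(1+a+d)^\theta+(1+a-d)^\theta\big]\ge(1+a)^\theta\,\frac{\cosh(\theta y)}{\cosh^\theta y}.
\]
We bound the two factors. Since $\tanh$ is $1$-Lipschitz,
\[
\ln\cosh(\theta y)-\theta\ln\cosh y\ge-\tfrac12\theta(1-\theta)y^2=-\theta ch\,\psi(z)^2 .
\]
By Lemma~\ref{lem:psi}(b), $\psi'\varphi^2\le c^2|\psi|/2\le c^2(1+|x|)/4$, and $\psi'$ is $1$-Lipschitz. Averaging $\varphi'$ over $[z-h,z+h]$ therefore gives
\[
\frac a{ch}\ge\psi'(z)-\frac h2-\frac{c^2(2+z)}4 .
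\]
Also $\ln(1+a)\ge a-a^2/2$, and $a^2/(2ch)\le c^2\omega^2/8$ because $h\le c/4$. Combining these bounds with~\eqref{eq:riccati},
\[
\ln A(z)\ge\theta ch\Big[\omega-|z|-\frac h2-c^2\Big(\frac{2+|z|}4+\frac{\omega^2}8\Big)\Big]\qquad(z\in\R).
\]
Insert this in~\eqref{eq:holder}, and use $D_1(Z)\le m$ and $(2+m)/4+\omega^2/8<0.9$. We obtain
\[
\ln\E_\xi M_k(h\xi)\ge2k(k-1)nh^2J\Big(1-\frac h{2J}-\frac{3.6\,k^2h^2}J\Big).
\]
Here $2nh^2J=\kappa_1^2/(2D^2)$, $h/(2J)=1/(D\sqrt n)$, and $3.6\,h^2/J=14.4\,J/(D^2n)<5/(D^2n)$. This proves~\eqref{eq:finite}.

Suppose now that $D_1(Z)\le D:=(1-\rho)D_0$. For $2\le k\le\Lambda+1$, the right side of~\eqref{eq:finite} is at least $k(k-1)/(2\sigma^2)$, where
\[
\frac{\sMA^2}{\sigma^2}=\frac1{(1-\rho)^2}\Big(1-\frac\rho{(1-\rho)^2}\Big).
\]
This ratio exceeds $1$, because $(2-\rho)(1-\rho)^2>1$ for $\rho\le1/5$. Average~\eqref{eq:binom} over $v=\xi/\sqrt n$. At every order $\lambda\le\Lambda$, the value $\alpha(\lambda)$ is then at least its Gaussian value at the multiplier $\sigma<\sMA$. That multiplier is not certified, so neither is $(B,Z)$. \qed

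\end{document}
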